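# ONE PACKET AT A TIME: A SHORT PROOF OF THE PRECISION HIERARCHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sensor noise shrinks with the state, a few feedback packets can determine a control command far more accurately than they determine the plant. The main theorem of *Causal Echoes* (Anonymous, 2026) gives the minimax orders of this effect for terminal control, command estimation and physical calibration. We give a short, self-contained proof of the whole theorem. The upper bounds follow from a linear residual iteration, estimated path by path. The lower bounds follow from one application of Bayes' rule and one coupling: the inputs of a policy can be recovered from a run in which its last packet is withheld. The proof covers both sensor models, all noise exponents and floors, underactuated and singular plants, and adaptive packet times.

## 1 INTRODUCTION

A small residual can be measured accurately by a sensor with relative noise, and an accurate measurement allows a smaller residual. Anonymous (2026) turned this loop into a control policy and proved that its gain per packet is optimal.

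Their proof has two demanding parts. The policy selects a coordinate chart, projects onto a set of realizable models, and is analyzed by an induction over higher moments. The converse extracts a mixture of uniform intervals from each stopped experiment, then attaches the policy's continuation before revealing an auxiliary variable. Calibration and process noise require further divergence calculations.

Both parts can be replaced by elementary steps. For achievability, we add each measured residual to the model column that caused it. For the converse, we compare a complete run with $k+1$ packets to a complete run with $k$ packets, so the argument never conditions on a transmission time.

We preview these steps in the simplest setting, state the theorem, and then give the policy and the converse. Appendices A and B contain the full proofs. They use no result from the original paper.

## 2 THE SIMPLEST CASE: ONE RECURSION IN EACH DIRECTION

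Suppose there is no process noise and a reading of $x_t$ has error of order $\sigma\|x_t\|$. This section is motivation only.

**Adding the residual.** Let $x_{t+1}=Ax_t+Bu_t$ with $B$ invertible, and let $\bar B$ estimate $B$ to order $\sigma$. Put $P=\bar B^{-1}$. The input $Py$ is meant to move the plant from rest to $y$. It actually reaches $Sy$, where $S=BP$ is within order $\sigma$ of $I$. Given a drift estimate $A_k$, the inputs $Py,\,-PA_ky$ leave the residual $\rho=(AS-SA_k)y$. Adding its measurement $\hat\rho$ to $A_ky$ changes the residual to

$$\rho-S\hat\rho=(I-S)\rho+S(\rho-\hat\rho). \tag{1}$$

Both terms have order $\sigma\|\rho\|$. The iteration therefore approaches $S^{-1}AS$. This is enough for the task, because a change of state coordinates does not change a zeroing command.

**Reading a root as an estimate.** Let $x_{t+1}=x_t+bu_t$ with $x_0=1$. If the cumulative input $q_t$ is nonzero, then $x_t=q_t(b-r_t)$ with $r_t=-1/q_t$. A reading thus measures $b$ with error $\sigma|b-r_t|$. The root $r_t$ is itself an estimate of $b$, computed from the inputs. If inputs cannot locate $b$ beyond order $\sigma^k$, readings cannot locate it beyond order $\sigma^{k+1}$. One more packet can at best pass that accuracy on to the inputs.

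Table 1: **What the proof replaces.** Appendix labels refer to Anonymous (2026).

| Original argument | Present argument |
|---|---|
| Maximum-volume charts, joint projections and a shift identity (B.2) | One fixed pseudoinverse and the additive update (5) |
| Clipping in each round and a moment induction (B.3–B.4) | One energy cap and a pathwise induction |
| Stopped-buffer domination and auxiliary centers (A.4–A.5, B.6) | Withholding the last packet (Lemma 4) |
| Separate likelihood, divergence and testing bounds (A.4, D.2, D.4) | One posterior bound (Lemma 3) |

## 3 SYSTEMS, READERS AND RISKS

The plant $\theta=(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ belongs to a known compact set $\Theta$ of controllable pairs with nonempty interior. From a known $x_0\ne0$, it runs for $T$ transitions:

$$x_{t+1}=Ax_t+Bu_t+\tau\xi_t,\qquad Y_{t,i}=x_{t,i}+\sigma\,\phi(|x_t|_i)\,Z_{t,i},\qquad \phi(r)=\sqrt{d^2+r^{2\beta}}.$$

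All coordinates of $\xi_t,Z_t$ are independent standard Gaussians. The *radial* reader has $|x|_i=\|x\|$, and the *coordinatewise* reader has $|x|_i=|x_i|$. In both cases $|x|_i$ is the length of an orthogonal projection of $x$, and $|x_i|\le|x|_i$. We allow $0<\sigma\le1$ and $\tau,d,\beta\in[0,1]$, with $0^0=1$.

**Packets and energy.** Set $Y_0=x_0$. At each clock $t=1,\dots,T-1$, a sensor privately sees $Y_t$ and may send a packet before $u_t$ is chosen. Its decision and payload are arbitrary measurable functions of its history and random seed. The actuator sees only its own seed, the packets and the silences. Write $U=(u_0,\dots,u_{T-1})$. The class $\Pi_K(E)$ consists of policies that send at most $K$ packets and have $\|U\|^2\le E$ on every path. After the run, an estimator may use all readings and seeds, and hence all inputs.

**Fixed geometry.** Let $\mathcal C_j(\theta)=[A^{j-1}B,\dots,B]$. Fix $h\le n$ and a deterministic prefix $u_0,\dots,u_{L-1}$, with noiseless states $x_t^\circ(\theta)$. As in the original theorem, these are chosen so that

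$$\mathcal C_h(\theta)\qquad\text{and}\qquad W_\theta=\begin{bmatrix}x_0^\circ&\cdots&x_{L-1}^\circ\\u_0&\cdots&u_{L-1}\end{bmatrix}$$

have full row rank, with least singular values at least some $\kappa>0$ throughout $\Theta$.

**Three risks.** The minimum-energy command that zeros a fresh noiseless run is $U^*(\theta)=-\mathcal C_T(\theta)^\dagger A^Tx_0$. Here $A^T$ is a power, and $\top$ will denote transposition. For $1\le p<\infty$, define

$$D_{K,p}=\inf_{\Pi_K(E)}\sup_\Theta\|x_T\|_{L^p},\qquad Q_{K,p}=\inf_{\Pi_K(E),\,\hat U}\sup_\Theta\|\hat U-U^*\|_{L^p},\qquad F_p=\inf_{\Pi_{T-1}(E),\,\hat\theta}\sup_\Theta\|\hat\theta-\theta\|_{L^p}.$$

Vector errors are Euclidean and parameter errors are Frobenius.

## 4 THE HIERARCHY AT FULL STRENGTH

Let $e_0=0$, $e_{k+1}=1+\beta e_k$ and $R_k=\sigma^{e_k}+\sigma d+\tau$.

**Theorem 1** (Precision hierarchy; Anonymous, 2026, Theorem 1). *There is a finite $E_{\rm echo}$, depending only on $\Theta$, $x_0$, $h$ and the prefix, with the following property. Fix $K\ge1$, a finite $E\ge E_{\rm echo}$, and*

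$$T\ge L+K(mh^2+h+n)+1. \tag{2}$$

*For either reader,*

$$D_{K,p}\asymp R_K,\qquad Q_{K,p}\asymp R_{K+1}.$$

*If $\beta=1$ and $n\ge2$, then also $F_p\asymp\sigma+\tau$, provided that the reader is radial or $x_0$ has a zero coordinate. A single policy in $\Pi_K(E_{\rm echo})$, which does not use $\sigma,d,\tau,\beta$, attains all the upper bounds. The implied constants are independent of these four parameters.*

**Comparison with the original statement.** The original assumes small noise and $T\ge L+K(mh^2+h+nh)+1$, which implies (2). Theorem 1 therefore contains it. The infima range over the same policies, including those that signal through timing and silence.

## 5 HOW DOES A PACKET BUY PRECISION?

### 5.1 Probes built from one coarse model

Play the prefix and let $\bar\theta=(\bar A,\bar B)$ minimize $\sum_{t<L}\|Y_{t+1}-A'Y_t-B'u_t\|^2$ over $(A',B')\in\Theta$. Here and below, ties are broken lexicographically. Put

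$$C=\mathcal C_h(\theta),\qquad \bar C=\mathcal C_h(\bar\theta),\qquad P=\bar C^\dagger,\qquad S=CP.$$

The policy knows $\bar C$ and $P$, while $C$ and $S$ appear only in the analysis. It maintains matrices $(A_k,C_k)$, starting from $(A_1,C_1)=(\bar A,\bar C)$.

The *response* of a $j$-step input word $w$ is $\mathcal C_j(\theta)w$, its noiseless endpoint from rest. Let $y$ range over the standard basis of $\mathbb R^n$. Let $\nu$ range over an orthonormal basis of $\ker\bar C$, obtained by Gram–Schmidt. Round $k$ uses the following *probes*, where $0\in\mathbb R^m$ is one zero input:

$$\begin{array}{lll}
\text{word}&\text{length}&\text{response}\\[2pt]
(Py,0)-(0,PA_ky)\quad&h+1\quad&\rho_y=(AS-SA_k)y,\\
\nu-PC_k\nu&h&\rho_\nu=(C-SC_k)\nu.
\end{array} \tag{3}$$

The first response follows from $\mathcal C_{h+1}(\theta)(w,0)=ACw$ and $\mathcal C_{h+1}(\theta)(0,w)=Cw$.

### 5.2 One round

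Set $t_k=L+(k-1)(mh^2+h+n)$ and $a=K^{-1/2}$. Round $k=1,\dots,K$ has three steps.

1. At clock $t_k$, the sensor sends all its readings, from which the actuator computes $(A_k,C_k)$.
2. The actuator plays the $h$-step correction $-P\bar A^hY_{t_k}$.
3. It plays the probes (3) in succession, each multiplied by $a$.

The round takes $h+n(h+1)+(mh-n)h$ steps, so it ends at $t_{k+1}$. For a probe running from clock $t$ to $t+j$, the measured response is

$$\hat\rho=a^{-1}(Y_{t+j}-\bar A^jY_t). \tag{4}$$

The update is

$$A_{k+1}=A_k+\sum_y\hat\rho_y\,y^\top,\qquad C_{k+1}=C_k+\sum_\nu\hat\rho_\nu\,\nu^\top. \tag{5}$$

All inputs from clock $t_{K+1}\le T-1$ onward are zero. The actuator has one safeguard: it replaces by zero any input that would take the total energy above $E_{\rm echo}$. This allowance is specified in Appendix A.3.

### 5.3 The command

Let $\hat A=A_{K+1}$, let $\hat B$ be the last $m$ columns of $C_{K+1}$, and put

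$$\hat G=\mathcal C_T(\hat A,\hat B),\qquad \hat\chi=\hat GU-\bar AY_{T-1}. \tag{6}$$

The report $\hat U$ is the projection of $\hat G^\dagger\hat\chi$ onto the centered ball of radius $\max_\Theta\|U^*\|$. The physical-model report is $\bar\theta$.

**Proposition 2** (Simultaneous upper bounds). *For this policy, $x_T$, $\hat U-U^*$ and $\bar\theta-\theta$ have $L^p$ norms at most constant multiples of $R_K$, $R_{K+1}$ and $\sigma+\tau$, respectively. The constants are uniform over $\Theta$ and the noise parameters.*

Appendix A gives the proof.

## 6 LOWER BOUNDS BY WITHHOLDING A PACKET

We use the two hard families of Anonymous (2026). For calibration, fix a rank-one orthogonal projection $H$ with $Hx_0=0$. Under the coordinatewise reader, take $H$ to select a zero coordinate of $x_0$. Choose an interior point $(A,B)$ of $\Theta$ with $\det A\ne0$ and, for calibration, $HB\ne0$. These conditions exclude only a null set. For a sufficiently short interval $\mathcal I=[1,1+\varepsilon]\subset[1,2]$, the class contains

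$$\underbrace{(A,\ bB)}_{\text{gain family}},\qquad \underbrace{(S_bAS_b^{-1},\ S_bB)}_{\text{similarity family}},\qquad S_b=I+(b-1)H,\quad b\in\mathcal I.$$

Draw $b$ uniformly from $\mathcal I$. Each worst-case $L^p$ risk is at least the mean loss under this prior.

**Lower bounds in probability.** For a nonnegative random variable $V$, write $V\succeq w$ if for every $\eta>0$ there is $c>0$ with $\mathbb P(V<cw)\le\eta$. The constant may depend on $\eta$, the geometry and the resources. It may not depend on the noise parameters, policy or estimator. This relation survives a minimum over a fixed number of variables, and it makes $\mathbb EV$ at least a constant times $w$.

**A flat likelihood prevents estimation.** Consider data consisting of a variable $\omega$ independent of $b$, followed by a fixed number of scalar observations

$$X_j=\mu_j(b)+s_j(b)\zeta_j.$$

The $\zeta_j$ are independent standard Gaussians, independent of $(b,\omega)$. The functions $\mu_j$ and $s_j\ge0$ on $\mathcal I$ are determined by $\omega,X_1,\dots,X_{j-1}$. On each history, either both are constant or $s_j$ has finitely many zeros.

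**Lemma 3** (Flat likelihood). *Fix $M<\infty$ and let $0<w\le2$. Suppose there is a random radius $\ell\succeq w$, possibly depending on $b$, such that*

$$|\mu_j(b')-\mu_j(b)|\le Ms_j(b),\qquad |s_j(b')-s_j(b)|\le s_j(b)/2 \tag{7}$$

*for all $j$ and all $b'\in\mathcal I$ with $|b'-b|\le\ell$. Then every function $\hat b$ of the data satisfies $|\hat b-b|\succeq w$.*

**The last packet can be computed without being sent.** The next lemma is the only place where packet times, payloads and silence enter.

**Lemma 4** (Withholding a packet). *For each $\pi\in\Pi_{k+1}(E)$ there is $\pi^-\in\Pi_k(E)$ with the following property. When the two are run with the same plant, seeds and noises, the inputs of $\pi$ are a function of the seeds and the readings of $\pi^-$. This function does not depend on the plant.*

Alternating the two lemmas gives the hierarchy. Put $w_k=\sigma^{e_k}+\sigma d$.

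**Proposition 5** (What inputs and readings reveal). *On the gain family, let $\omega$ consist of the seeds and all process noises $\xi_t$. For each $k\ge0$, uniformly over $\Pi_k(E)$:*

- *(a$_k$) every real function $r$ of $\omega$ and the inputs satisfies $|r-b|\succeq w_k$;*
- *(b$_k$) every real function $\hat b$ of $\omega$ and the readings satisfies $|\hat b-b|\succeq w_{k+1}$.*

A small terminal state requires inputs that locate $b$, so (a$_K$) bounds $D_{K,p}$. An accurate command requires readings that locate $b$, so (b$_K$) bounds $Q_{K,p}$. Lemma 3 also supplies the process-noise floor for estimation and the calibration barrier. Appendix B gives the proofs.

## 7 RELATED WORK AND DISCUSSION

**The original proof.** The theorem, and the only earlier proof known to us, are due to Anonymous (2026). We retain their cancellation principle, their alternation of corrections and frozen probe batches, the subtraction in (4), and the recovery of a command from a small state and the input history. Their converse supplies the two hard families, the disclosure of process noise and hidden states, the distance-to-root estimate, and the enforcement of the budget on counterfactual histories. Our contribution is the set of replacements in Table 1.

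**Residual correction and vanishing noise.** Equation (1) is classical iterative refinement (Wilkinson, 1963), and correcting inputs by measured errors is the basis of iterative learning control (Arimoto et al., 1984). Lumbreras & Tomamichel (2024) exploit noise that vanishes near the optimum in linear bandits. Our pathwise order notation is in the spirit of stochastic domination (Erdős et al., 2013).

**Small balls and rounds.** The last step of Lemma 3 is the information-density and small-ball bound of Xu & Raginsky (2017, Lemma 2), a relative of Poor & Verdú (1995). We reprove the case needed. Induction by removing a message is familiar from round elimination (Miltersen et al., 1998), where the first message is removed. Duchi et al. (2018) and Gao et al. (2019) prove round-dependent lower bounds for batched learning.

**Scope.** We make no attempt to optimize constants. The coarse fit minimizes over $\Theta$ and may be nonconvex, as is the original fit. The finite certificates, confidence bounds and experiments of the original paper are separate results that we do not revisit.

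## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been formally verified, and no claim relies on numerical computation.

## REFERENCES

Anonymous. Causal echoes: Task precision through physical cancellation. Submission to ICLR 2027, 2026.

S. Arimoto, S. Kawamura, and F. Miyazaki. Bettering operation of robots by learning. *Journal of Robotic Systems*, 1(2), 1984.

J. Duchi, F. Ruan, and C. Yun. Minimax bounds on stochastic batched convex optimization. In *Conference on Learning Theory*, 2018.

L. Erdős, A. Knowles, and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré*, 14, 2013.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems*, 2019.

J. Lumbreras and M. Tomamichel. Linear bandits with polylogarithmic minimax regret. arXiv:2402.12042, 2024.

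P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1), 1998.

H. V. Poor and S. Verdú. A lower bound on the probability of error in multihypothesis testing. *IEEE Transactions on Information Theory*, 41(6), 1995.

J. H. Wilkinson. *Rounding Errors in Algebraic Processes*. Prentice-Hall, 1963.

A. Xu and M. Raginsky. Information-theoretic lower bounds on Bayes risk in decentralized estimation. *IEEE Transactions on Information Theory*, 63(3), 2017. arXiv:1607.00550.

## A THE UPPER BOUNDS, PATH BY PATH

### A.1 Orders and the coarse fit

Put $\delta=\sigma+\tau$ and $\Lambda=2+\sum_t\|Z_t\|+\sum_t\|\xi_t\|$. In this appendix, $X=O(r)$ means that $\|X\|\le\Lambda^cr$ on every path, with $c$ depending only on the fixed geometry, $T$ and $K$. Such bounds add and multiply as usual. Since $\Lambda$ has all moments, $X=O(r)$ implies that $\|X\|_{L^p}$ is at most a constant times $r$.

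The increment $g=e_{k+1}-e_k=1-(1-\beta)e_k$ equals $\beta^k\in[0,1]$. Thus $R_k$ is nonincreasing, with $1\le R_0\le3$ and $\delta\le R_1\le2\delta$. Since $R_k\ge\sigma^{e_k}$, both $\sigma R_k$ and $\sigma R_k^\beta$ are at most $\sigma^gR_k\le R_{k+1}$. Consequently

$$\delta R_k+\sigma\phi(R_k)+\tau\le6R_{k+1}\qquad(k\ge0). \tag{8}$$

As $\phi(\lambda r)\le\lambda\phi(r)$ for $\lambda\ge1$, either reader satisfies

$$x_t=O(R_k)\quad\Longrightarrow\quad Y_t-x_t=O(R_{k+1}). \tag{9}$$

On the prefix, $x_t=x_t^\circ+O(\tau)=O(R_0)$, so $Y_t=x_t^\circ+O(\delta)$. View parameters as block matrices $[A\ B]$. Uniformly over $\theta'\in\Theta$, the matrix of least-squares residuals at $\theta'$ is then $(\theta-\theta')W_\theta+O(\delta)$. Its Frobenius norm at $\bar\theta$ is no larger than at $\theta$, so $(\theta-\bar\theta)W_\theta=O(\delta)$. The margin $\kappa$ gives $\|P\|\le1/\kappa$ and

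$$\bar\theta-\theta=O(\delta),\qquad S-I=(C-\bar C)P=O(\delta). \tag{10}$$

This proves the calibration bound.

### A.2 The residual induction

Until Appendix A.4, consider the run without the energy cap. We claim that, for $1\le k\le K+1$,

$$x_{t_k}=O(R_{k-1}),\qquad AS-SA_k=O(R_k),\qquad C-SC_k=O(R_k). \tag{11}$$

For $k=1$ this follows from $x_L=O(1)$ and (10). Suppose it holds for some $k\le K$.

*The correction.* By (8)–(10), with $t=t_k$,

$$x_{t+h}=(A^h-S\bar A^h)x_t-S\bar A^h(Y_t-x_t)+O(\tau)=O(R_k).$$

*The probes.* Each response $\rho$ in (3) is $O(R_k)$. A probe of length $j$ starting at $t$ gives

$$x_{t+j}=A^jx_t+a\rho+O(\tau).$$

Hence every probe starts and ends at a state of order $R_k$. In particular, $x_{t_{k+1}}=O(R_k)$. By (4) and (8)–(10),

$$a(\hat\rho-\rho)=(A^j-\bar A^j)x_t+(Y_{t+j}-x_{t+j})-\bar A^j(Y_t-x_t)+O(\tau)=O(R_{k+1}).$$

*The update.* By (5), each response $\rho$ is replaced by

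$$\rho-S\hat\rho=(I-S)\rho+S(\rho-\hat\rho)=O(\delta R_k+R_{k+1})=O(R_{k+1}).$$

This bounds $AS-SA_{k+1}$ on all of $\mathbb R^n$, and $C-SC_{k+1}$ on $\ker\bar C$. The orthogonal complement of $\ker\bar C$ is the range of $P$. Since $\nu^\top P=0$, the updates preserve $C_kP=I$, and so $(C-SC_{k+1})P=0$. This proves (11).

The remaining inputs are zero, so $x_{T-1}=O(R_K)$ and $x_T=Ax_{T-1}+O(\tau)$. By (8)–(10),

$$x_T=O(R_K),\qquad x_T-S\bar AY_{T-1}=O(R_{K+1}). \tag{12}$$

### A.3 Energy and the command equation

Every measured response is $O(\delta)$, so $(A_k,C_k)=(\bar A,\bar C)+O(\delta)$. Every correction after the first is also $O(\delta)$. Form $U^\circ$ from $U$ by using $(\bar A,\bar C)$ in all probes, using $x_L^\circ$ in the first correction, and setting later corrections to zero. Then $U-U^\circ=O(\delta)$.

Let $\alpha=\max_\Theta\|A\|$. Because $Ka^2=1$,

$$\|U^\circ\|^2\le E_0:=\sum_{t<L}\|u_t\|^2+\frac{\alpha^{2h}\max_\Theta\|x_L^\circ\|^2+n(1+\alpha)^2}{\kappa^2}+mh.$$

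Set $E_{\rm echo}=(\sqrt{E_0}+1)^2$, which depends on neither $K$ nor $T$.

Next put $G=\mathcal C_T(\theta)$ and $\chi=-A^Tx_0$, so that $U^*=G^\dagger\chi$. By (11), both $AS-S\hat A$ and $B-S\hat B$ are $O(R_{K+1})$. The identity

$$A^{j+1}B-S\hat A^{j+1}\hat B=A(A^jB-S\hat A^j\hat B)+(AS-S\hat A)\hat A^j\hat B$$

extends this bound to every block of $G-S\hat G$. The dynamics give $\chi=GU-x_T+O(\tau)$, and $U=O(1)$. Together with (6) and (12), this yields

$$G-S\hat G=O(R_{K+1}),\qquad \chi-S\hat\chi=O(R_{K+1}). \tag{13}$$

### A.4 Proof of Proposition 2

Suppose first that the uncapped run satisfies

$$\|U-U^\circ\|\le1,\qquad \|G-S\hat G\|\le\kappa/2. \tag{14}$$

Then the cap never acts, so (12) holds for the actual run. Since $G$ contains $C$ as a block, the least singular values of $G$ and $S\hat G$ are at least $\kappa/2$. In particular, $S$ is invertible and $\hat G$ has full row rank. The equations $\hat Gu=\hat\chi$ and $S\hat Gu=S\hat\chi$ have the same solutions, so

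$$\hat G^\dagger\hat\chi=(S\hat G)^\dagger S\hat\chi.$$

The map $X\mapsto X^\top(XX^\top)^{-1}$ is bounded and Lipschitz on bounded sets where $s_{\min}(X)\ge\kappa/2$. Thus (13) gives $\hat G^\dagger\hat\chi-U^*=O(R_{K+1})$. Projection onto a ball containing $U^*$ cannot increase this error.

Now consider a path on which (14) fails. Both of its left sides are $O(\delta)$, so on this path $1=O(\delta)$. Raising this to the power $K+1$ and iterating (8) gives

$$1=O(\delta^{K+1})=O(R_{K+1}).$$

In the actual run, the cap ensures $x_T=O(1)$ and the final projection ensures $\hat U-U^*=O(1)$. Both are therefore $O(R_{K+1})$ on this path.

We have shown that $x_T=O(R_K)$ and $\hat U-U^*=O(R_{K+1})$ on every path. The cap never alters the prefix, so (10) also holds. Taking $L^p$ norms finishes the proof. ∎

## B THE LOWER BOUNDS FROM ONE POSTERIOR ESTIMATE

### B.1 Proof of Lemma 3

Apply Bayes' rule one observation at a time. A constant pair $(\mu_j,s_j)$ leaves the posterior unchanged. For any other pair, the zeros of $s_j$ have probability zero, because the current posterior has a density. The final posterior density is therefore

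$$f(b')\ \propto\ \prod_j\frac1{s_j(b')}\exp\!\Big(-\frac{(X_j-\mu_j(b'))^2}{2s_j(b')^2}\Big),\qquad b'\in\mathcal I,$$

with the product taken over the nonconstant pairs.

For $|b'-b|\le\ell$, condition (7) gives $s_j(b')\le2s_j(b)$ and $|X_j-\mu_j(b')|/s_j(b')\le2(|\zeta_j|+M)$. Hence

$$f(b')\ge f(b)/\Gamma,\qquad \Gamma=\prod_{\text{all }j}2e^{2(|\zeta_j|+M)^2}.$$

These $b'$ fill an interval of length at least $\min\{\ell,|\mathcal I|\}$. Since $f$ integrates to one,

$$f(b)\le\Gamma/\min\{\ell,|\mathcal I|\}.$$

The variable $\Gamma$ is finite with a fixed law, and $\min\{\ell,|\mathcal I|\}\succeq w$. Given $\eta>0$, there is thus a uniform $\lambda$ with $\mathbb P(f(b)>\lambda/w)\le\eta/2$. Conditioning on the data gives

$$\mathbb P(|\hat b-b|<cw)\le\frac\eta2+\mathbb E\int_{|b'-\hat b|<cw}f(b')\,\mathbf 1\{f(b')\le\lambda/w\}\,db'\le\frac\eta2+2c\lambda.$$

Take $c=\eta/(4\lambda)$. ∎

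**Checking the hypothesis for a reading.** Suppose the earlier data determine the state $x_t$ as an affine function of the parameter, with slope $q_t$. If $|q_t|_i=0$, the mean and scale of $Y_{t,i}$ are constant. Otherwise its scale has at most one zero. Moreover, $Y_{t,i}$ satisfies (7) whenever

$$\ell\,|q_t|_i\le M\sigma\phi(|x_t|_i)\qquad\text{and}\qquad \ell\,|q_t|_i\le|x_t|_i/2. \tag{15}$$

The first inequality bounds the mean shift. The second keeps $|x_t|_i$, and hence $\phi(|x_t|_i)$, between $1/2$ and $3/2$ times its value at $b$.

### B.2 Proof of Lemma 4

The sensor of $\pi^-$ follows that of $\pi$ but stays silent once it has sent $k$ packets. Its actuator applies the rule of $\pi$ to what it hears, substituting zero for any input that is undefined or would exceed the budget. Thus $\pi^-\in\Pi_k(E)$.

Let $J$ be the clock of packet $k+1$ in the run of $\pi$, with $J=T$ if there is no such packet. By induction on time, the two runs share $u_0,\dots,u_{J-1}$. They therefore share all readings through clock $\min\{J,T-1\}$.

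Feed the seeds and the readings of $\pi^-$ to the sensor rule of $\pi$, stopping if it emits packet $k+1$. This reproduces every packet of $\pi$ and its clock, because $\pi$ can send no later one. These packets, clocks and seeds determine all inputs of $\pi$. ∎

### B.3 Proof of Proposition 5

On the gain family,

$$x_t=v_t+bq_t,\qquad v_t=A^tx_0+\tau\sum_{s<t}A^{t-1-s}\xi_s,\qquad q_t=\sum_{s<t}A^{t-1-s}Bu_s. \tag{16}$$

Both $v_t$ and $q_t$ are determined by $\omega$ and the readings before $t$. The energy bound gives $\|q_t\|\le M$ for a fixed $M\ge1$.

*Statement (a$_0$).* With no packets, $r$ is a function of $\omega$ and is independent of $b$. Since $w_0\le2$, we have $\mathbb P(|r-b|<cw_0)\le4c/|\mathcal I|$.

*From (a$_k$) to (b$_k$).* Let $r_{t,i}$ minimize $r\mapsto|v_t+rq_t|_i$ over $\mathbb R$, with $r_{t,i}=0$ if $|q_t|_i=0$. Each $r_{t,i}$ is a function of $\omega$ and the inputs. By (a$_k$),

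$$\Delta:=\min_{t,i}|b-r_{t,i}|\succeq w_k.$$

Pythagoras' theorem gives $\Delta|q_t|_i\le|x_t|_i$. It follows that $|q_t|_i\Delta^\beta\le M|x_t|_i^\beta$, and hence that $|q_t|_i\,\phi(\Delta)\le M\phi(|x_t|_i)$. Therefore (15) holds with

$$\ell=\min\{\Delta/2,\ \sigma\phi(\Delta)\}.$$

If $\Delta\ge cw_k$ with $c\le1$, then $\Delta\ge cw_{k+1}$ and

$$2\sigma\phi(\Delta)\ge\sigma d+\sigma\Delta^\beta\ge\sigma d+c\,\sigma^{1+\beta e_k}\ge cw_{k+1}.$$

Thus $\ell\succeq w_{k+1}$. Lemma 3, applied to the coordinates of the readings in time order, gives (b$_k$).

*From (b$_k$) to (a$_{k+1}$).* Let $\pi\in\Pi_{k+1}(E)$. By Lemma 4, a function of $\omega$ and the inputs of $\pi$ is a function of $\omega$ and the readings of $\pi^-$. Apply (b$_k$) to $\pi^-$. ∎

### B.4 Proof of Theorem 1

Proposition 2 gives the upper bounds. For the lower bounds, we convert vector estimates into estimates of $b$. Suppose a continuous map $g$ satisfies $\|g(b')-g(b'')\|\ge\gamma|b'-b''|$ on $\mathcal I$. Given $\hat g$, let $\hat b\in\mathcal I$ minimize $\|\hat g-g(\hat b)\|$. The triangle inequality gives

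$$\|\hat g-g(b)\|\ge\tfrac\gamma2|\hat b-b|. \tag{17}$$

**Terminal state.** Use the gain family. Apply (17) to $g(b')=v_T/b'$ and $\hat g=-q_T$, with $\gamma=\|v_T\|/4$. The resulting estimate $r$ depends only on $\omega$ and the inputs, and

$$\|x_T\|\ge\|v_T/b+q_T\|\ge\|v_T\|\,|r-b|/8.$$

By symmetry of the process noise, $\|v_T\|\ge\|A^Tx_0\|>0$ with probability at least $1/2$. By (a$_K$), $|r-b|\ge cw_K$ with probability at least $3/4$. Both hold with probability at least $1/4$, so $D_{K,p}\gtrsim w_K$.

Also $x_T=z+\tau\xi_{T-1}$ with $z$ independent of $\xi_{T-1}$. Symmetry and the triangle inequality give $\mathbb E\|x_T\|\ge\tau\,\mathbb E\|\xi_{T-1}\|$. Hence $D_{K,p}\gtrsim w_K+\tau=R_K$.

**The process floor for estimation.** Let $\tau>0$, and take any policy of energy at most $E$ on the gain family. In Lemma 3, let $\omega$ consist of the seeds and all $Z_t$. Let the observations be the coordinates of $x_1,\dots,x_T$. These data determine the readings and inputs causally. The mean of $x_{t+1,i}$ at parameter $b'$ is $(Ax_t+b'Bu_t)_i$, and its scale is $\tau$. So (7) holds with $\ell=\tau$ and $M=\|B\|\sqrt E$. Every estimator therefore satisfies

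$$|\hat b-b|\succeq\tau. \tag{18}$$

**Command.** On the gain family the target is $U^*(A,B)/b$. Its numerator is nonzero because $A^Tx_0\ne0$. Combining (17) with (b$_K$) and with (18) gives $Q_{K,p}\gtrsim w_{K+1}+\tau=R_{K+1}$.

**Calibration.** Since $B\ne0$, (17) and (18) give $F_p\gtrsim\tau$. For the $\sigma$ term, let $\beta=1$ and take any policy on the similarity family. Put $z_t=S_b^{-1}x_t$ and $\psi_t=S_b^{-1}\xi_t$. Then

$$z_0=x_0,\qquad z_{t+1}=Az_t+Bu_t+\tau\psi_t.$$

We apply Lemma 3 with $\ell=\sigma/2$ and $M=1$, taking $\omega$ to be the seeds. The observations come in two groups.

First list the coordinates of all $\psi_t$ in an orthonormal eigenbasis of $H$. They have mean zero and scale $1$ or $1/b$. They satisfy (7) because $|1/b'-1/b|\le\ell/b\le1/(2b)$.

Then list the coordinates of the readings in time order. The earlier data determine $z_t$, so $x_t=S_bz_t$ is affine in the parameter, with slope $q_t=Hz_t=Hx_t/b$. Our choice of $H$ gives $|q_t|_i\le|x_t|_i$ for the relevant reader. Since $\phi(r)\ge r$ when $\beta=1$, condition (15) holds.

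Thus every estimator has $|\hat b-b|\succeq\sigma$. Two plants of the family are at distance at least $\|HB\|_F\,|b'-b''|$, so (17) gives $F_p\gtrsim\sigma$. Together with the process floor, $F_p\gtrsim\sigma+\tau$. ∎
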